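# MINIMAX ANALYSIS RECOVERY IN POLYNOMIAL TIME: THE TERM $\|D^*D\|_{1,1}$ IS SHARP UNDER THE PLANTED CLIQUE HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery, in Gaussian noise, of signals whose coefficients in a tight frame $D\in\mathbb R^{n\times p}$ have bounded $\ell_1$-norm. H. Xu and S. Li (2020) removed the term $\|D^*D\|_{1,1}$ from the error bound of the relaxed analysis LASSO. We show that the term returns when the error is compared with the minimax risk of the given frame. For every tight frame and every sensing matrix, the constrained analysis LASSO is within a factor $C\|D^*D\|_{1,1}\sqrt{\log 2p}$ of the minimax prediction risk. Our main result is that, under the planted clique hypothesis, no polynomial-time estimator that receives the frame as input can lower the exponent of $\|D^*D\|_{1,1}$, even in denoising. Every such estimator loses a factor $n^{1/4-o(1)}$ on some frames with $\|D^*D\|_{1,1}\le 8n^{1/4}$. Under the same hypothesis, the factor $\sqrt N$ guaranteed by least squares over symmetric convex sets in $\mathbb R^N$ cannot be improved to $N^{1/2-\delta}$ in polynomial time, even for polytopes given by linear programs. Without any hypothesis, we also exhibit a radius and a noise level at which the analysis LASSO and its relaxation miss the minimax risk by a power of $n$ for the union of the identity and Walsh bases.

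## 1. Introduction.

The $\ell_1$-analysis method [6] is a standard way to recover signals that are compressible in a redundant frame. The data are

$$b=Ax+w,\qquad w\sim\mathcal N(0,\sigma^2I),$$

where $A\in\mathbb R^{m\times n}$ is known. The case $A=I$ is denoising.

**Definition 1.1** (tight frame). A matrix $D\in\mathbb R^{n\times p}$ with columns $D_1,\dots,D_p$ is a tight frame if $DD^*=I$.

**Definition 1.2** ($D$-RIP [6]). The constant $\delta_k$ of $A$ is the least $\delta$ such that $\big|\|ADf\|_2^2-\|Df\|_2^2\big|\le\delta\|Df\|_2^2$ for all $k$-sparse $f$.

The analysis LASSO (ALASSO) and its relaxation (RALASSO) [22] are

$$\min_x\ \tfrac12\|Ax-b\|_2^2+\lambda\|D^*x\|_1,\tag{1}$$

$$\min_{x,z}\ \tfrac12\|Ax-b\|_2^2+\lambda\|z\|_1+\tfrac\rho2\|z-D^*x\|_2^2 .\tag{2}$$

We regard (1) as the case $\rho=\infty$ of (2). The natural class of non-sparse signals for these programs is the ball

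$$K=\{x\in\mathbb R^n:\|D^*x\|_1\le R\}.$$

The constrained ALASSO minimizes $\|Ax-b\|_2$ over $K$.

The error bounds for (1) and (2) in [15, 22] contain the term $\|D^*D\|_{1,1}$, which can be as large as a power of $p$. Xu and Li [24] removed it under a robust null space property. For denoising on $K$, their bound gives a squared error of order $\sigma R\sqrt{\log p}$. This is essentially the rate of an orthonormal basis. A redundant frame can make $K$ much smaller, however, and a bound that is the same for all frames cannot detect this. To decide whether a method is optimal for a given frame, we use the following benchmark.

**Definition 1.3** (minimax risk). Given $A,D,R,\sigma$, put

$$\mathcal E(\hat x)=\sup_{x\in K}\mathbb E\|A(\hat x-x)\|_2^2,\qquad \mathcal E^*=\inf_{\hat x}\mathcal E(\hat x),$$

where the infimum is over all estimators.

We ask whether some efficient method comes close to $\mathcal E^*$ for every frame. There are reasons to expect one. The set $K$ is a convex polytope, and projection onto it is a quadratic program. For $D=I$ and any $A$, L. Zhang [25] gave an efficient estimator within logarithmic factors of $\mathcal E^*$. Javanmard and Zhang [12] proved a similar result for symmetric polytopes with polynomially many facets. For general convex sets, least squares can be far from optimal [7, 19, 25], and the optimal estimator of Neykov [18] is not known to be tractable. The familiar computational barriers to minimax inference [4, 5, 16, 26] concern non-convex classes of sparse vectors or matrices.

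We show that the answer is negative under the planted clique hypothesis, and that the loss is governed by the term removed in [24]. The constrained ALASSO loses at most a factor $C\|D^*D\|_{1,1}\sqrt{\log 2p}$. No polynomial-time estimator that receives $D$ as input can guarantee $\|D^*D\|_{1,1}^{1-\delta}$ times a power of $\log p$. We know of no earlier polynomial gap of this kind for denoising over a polytope given by an explicit linear program.

## 2. Notations and organization.

We write

$$L=\|D^*D\|_{1,1}=\max_i\|D^*D_i\|_1 .$$

Since $D^*D$ is a nonzero projection, $L\ge1$. The spectral norm of a matrix $A$ is $\|A\|_2$, the entrywise product is $\circ$, and $\mathbf 1_S$ is the indicator vector of a set $S$. Distances are Euclidean. The letters $C,c$ denote positive absolute constants that may change from line to line. "With high probability" (whp) means with probability tending to one as the dimension grows.

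For a compact set $\mathcal K\subset\mathbb R^m$, let $\mathcal E^*(\mathcal K)$ be the minimax mean squared error for estimating $\theta\in\mathcal K$ from $\theta+w$. Thus $\mathcal E^*=\mathcal E^*(AK)$.

A *polynomial-time estimator* is a single randomized algorithm that receives the description of the problem, such as $(A,D,R,\sigma)$, together with the data, and runs in time polynomial in their size. As is customary in average-case reductions [5], all algorithms may compute with real numbers and draw Gaussian and uniform random variables.

Section 3 states the main results. Section 4 lists the supporting lemmas, proves the theorems, and then proves the lemmas.

## 3. Main results.

We begin with the upper bound. It needs no condition on $A$.

**Theorem 3.1.** *For every tight frame $D\in\mathbb R^{n\times p}$, every matrix $A$ and all $R,\sigma>0$, the constrained ALASSO satisfies*

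$$\mathcal E(\hat x)\le C\,\|D^*D\|_{1,1}\sqrt{\log 2p}\;\mathcal E^*.\tag{3}$$

*If $\|Ax\|_2\ge\sigma$ for some $x\in K$, then there is $\lambda=\lambda(A,D,R,\sigma)$ such that (3) also holds for ALASSO, and for RALASSO with any $\rho\ge\lambda p/R$.*

The proof combines the projection argument of [8] with a width estimate of the type used in [25]. The main contribution of this paper is the matching lower bound. It rests on the following standard assumption [13, 4, 5].

**Hypothesis PC** (planted clique). Fix any $0<\varepsilon<1/2$. Join each pair of $\nu$ vertices independently with probability $1/2$, and then plant a clique on a uniformly random set of $\kappa=\lceil\nu^{1/2-\varepsilon}\rceil$ vertices. No randomized polynomial-time algorithm finds a clique of size $\kappa$ whp.

This search version follows from the more common detection version. The known polynomial-time algorithms need $\kappa\ge c\sqrt\nu$ [1].

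**Theorem 3.2.** *Assume Hypothesis PC. Fix $0<\delta<1/4$ and a polynomial-time estimator $\hat x$. For infinitely many $n$ there are a tight frame $D\in\mathbb R^{n\times p}$ with $p\le3n$ and numbers $R,\sigma>0$ such that, for $A=I$,*

$$\|D^*D\|_{1,1}\le 8n^{1/4},\qquad \mathcal E^*\le2\sigma^2,\qquad \mathcal E(\hat x)\ge n^{1/4-\delta}\sigma^2 .$$

*In particular, there are no constants $\delta',C'>0$ for which a polynomial-time estimator satisfies*

$$\mathcal E(\hat x)\le C'\,\|D^*D\|_{1,1}^{1-\delta'}(\log 2p)^{C'}\,\mathcal E^*$$

*for all tight frames and all $R,\sigma$.*

**Remark 1.** These instances have $\sigma R\sqrt{\log p}\le n^{1/4}\sigma^2$. So the rate of [24] is, up to $n^\delta$, the best that polynomial time allows on this family, although the minimax risk is that of a single parameter.

The gap persists for undersampled measurements that satisfy the $D$-RIP.

**Theorem 3.3.** *Assume Hypothesis PC. Fix $0<\delta<1/4$ and a polynomial-time estimator $\hat x$. For infinitely many $n$ there are a tight frame with $p\le3n$, numbers $R,\sigma>0$, and a matrix $A$ with $m\le C\sqrt n\log n$ rows and $\delta_{\sqrt n}\le0.1$, such that*

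$$\inf_{\tilde x}\sup_{x\in K}\mathbb E\|\tilde x-x\|_2^2\le2\sigma^2,\qquad \sup_{x\in K}\mathbb E\|\hat x-x\|_2^2\ge n^{1/4-\delta}\sigma^2 .$$

The construction also determines the best exponent for general symmetric convex constraints. Upper bounds like (a) below are known, see [19], and we include the short proof.

**Theorem 3.4.** *(a) For every compact convex set $\mathcal K=-\mathcal K\subset\mathbb R^N$, least squares over $\mathcal K$ has maximal risk at most $C\sqrt N\,\mathcal E^*(\mathcal K)$.*

*(b) Assume Hypothesis PC, and let $\delta,C'>0$. No polynomial-time estimator has maximal risk at most $C'N^{1/2-\delta}\mathcal E^*(\mathcal K)$ for all $\sigma$ and all polytopes*

$$\mathcal K=\{Mz:\|\Omega z\|_1\le R\}\subset\mathbb R^N,$$

*where $M,\Omega,R$ are part of the input and $\Omega$ has $O(N^2)$ rows and columns.*

Our last result is unconditional and concerns a classical frame. Let $n=4^d$, index the coordinates by $\mathbb F_2^{2d}$, and let $W_{gh}=(-1)^{g\cdot h}/\sqrt n$ be the Walsh matrix. A *comb* is a unit vector $n^{-1/4}\mathbf 1_U$, where $U$ is a subspace of dimension $d$. This is the Walsh form of the Dirac comb example in [6].

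**Theorem 3.5.** *Let $D=[I\ \ W]/\sqrt2$, $A=I$, $R=\sqrt2\,n^{1/4}$ and $\sigma=2n^{-1/4}$. Then*

$$\mathcal E^*\le Cn^{-c}.$$

*On the other hand, every comb $x$ belongs to $K$, and whp the solutions of (1) and (2) for this signal satisfy $\|\hat x-x\|_2>1/6$ simultaneously for all $\lambda\ge0$ and $\rho>0$.*

**Remark 2.** Theorems 3.2, 3.3 and 3.4(b) treat the constraint set as part of the input. They do not apply to estimators that may preprocess it for an unlimited time. We do not know whether the minimax risk in Theorem 3.5 can be approached in polynomial time.

## 4. Proofs.

We first construct the frame used in the lower bounds. Its ball $K$ will be a thin neighborhood of a segment, and the direction of that segment will reveal the clique. As in Frieze and Kannan [10], we amplify the clique by multiplying entries of the adjacency matrix.

Take the random graph of Hypothesis PC, and put $N=\lfloor(\nu-1)/5\rfloor$ and $\ell=\log N$. Then $N^{1/2-\varepsilon}\le\kappa=o(\sqrt N)$. Fix a vertex $v$. Among the other vertices fix disjoint sets $\mathcal I,\mathcal J,\mathcal J'$ of sizes $N,2N,2N$.

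Let $B,B'\in\{\pm1\}^{N\times2N}$ record the edges from $\mathcal I$ to $\mathcal J$ and to $\mathcal J'$, with $+1$ for an edge. Put $n=4N^2$ and define $M\in\mathbb R^{N\times n}$ by

$$M_{j,(i,i')}=N^{-1/2}B_{ji}B'_{ji'} .$$

Let $H$ be an independent Haar-distributed orthogonal $n\times n$ matrix, and set

$$\Omega z=\big(Mz,\ z,\ N^{-1/2}Hz\big)\in\mathbb R^p,\qquad p=N+2n .$$

Let the columns of $D^*$ be the orthonormal basis of the range of $\Omega$ given by the Gram–Schmidt process. Then $D$ is a tight frame, and the equation $D^*x=\Omega z$ defines a linear bijection between $x$ and $z$. Finally, put

$$R=2\ell\kappa\sqrt N,\qquad \sigma=\ell^4\kappa,\qquad a=\frac{\kappa^2}{36\sqrt N}.\tag{4}$$

All these objects can be computed from the graph in polynomial time. For the analysis only, let $S,T,T'$ be the intersections of the planted clique with $\mathcal I,\mathcal J,\mathcal J'$, and let $u=(\mathbf 1_S,0,0)\in\mathbb R^p$.

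### 4.1. Supporting lemmas.

**Lemma 4.1.** *Let $\mathcal K=-\mathcal K\subset\mathbb R^m$ be compact and convex, and let $r=\max_{\theta\in\mathcal K}\|\theta\|_2$. Then $\mathcal E^*(\mathcal K)\ge\min(r,\sigma)^2/7$. If $r\ge\sigma$, there are an integer $J\ge1$ and a subspace $V$ of dimension less than $J$ such that*

$$\sigma^2J\le91\,\mathcal E^*(\mathcal K),\qquad \operatorname{dist}(\theta,V)\le\sigma J\quad\text{for all }\theta\in\mathcal K .$$

The next lemma collects three known facts about random matrices.

**Lemma 4.2.** *(a)* ([2]) *The smallest singular value of an $N\times2N$ matrix of independent uniform signs is at least $0.4\sqrt N$ whp.*

*(b)* ([14, 21]) *A Haar orthogonal matrix $H\in\mathbb R^{n\times n}$ satisfies, whp, $\|z\|_1+\|Hz\|_1\ge c\sqrt n\|z\|_2$ for all $z$.*

*(c)* ([20], [9, Theorem 12.31], combined with [17, Proposition 3.5]) *Let $\chi_1,\dots,\chi_q$ be distinct squarefree monomials in independent uniform signs. Let the $m$ rows of $\Phi$ be independent copies of $(\chi_1,\dots,\chi_q)$, where $m\ge C\log^4q$. Then, whp as $q\to\infty$,*

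$$\|\Phi z\|_2\le C\big(\sqrt m\,\|z\|_2+\log^2q\,\|z\|_1\big)\quad\text{for all }z .$$

**Lemma 4.3.** *Conditionally on $v$ belonging to the planted clique, the following hold whp:*

1. $|S|\ge\kappa/6$ *and* $\|D^*D\|_{1,1}\le10\sqrt N$;
2. $\operatorname{dist}(\Omega z,\mathbb Ru)\le\sigma$ *whenever* $\|\Omega z\|_1\le R$;
3. *a vector $z_0$ determined by $T,T'$ satisfies $\|\Omega z_0\|_1\le R$ and $\|\Omega z_0-au\|_2\le2\ell^{-3}\sigma$.*

The next lemma is a rejection kernel in the sense of [16, 5].

**Lemma 4.4.** *Let $0<\mu\le1/\log N$. There is a randomized polynomial-time map $\{0,1\}^N\to\mathbb R^N$ with the following property. If the input bits equal $1$ on a set $S$ and are independent and uniform elsewhere, then the output is within total variation distance $o(1)$ of $\mathcal N(\mu\mathbf 1_S,I)$, uniformly in $S$.*

For the Walsh frame, let $\mathcal F$ be the set of unit vectors $|U|^{-1/2}\chi\mathbf 1_U$, where $U$ is an affine subspace of $\mathbb F_2^{2d}$ and $\chi$ is a character. Put $\|f\|_{\mathcal F}=\max_{\phi\in\mathcal F}|\langle f,\phi\rangle|$.

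**Lemma 4.5.** *If $\|f\|_1\le n^{1/4}$ and $\|Wf\|_1\le n^{1/4}$, then $\|f\|_2^2\le C\|f\|_{\mathcal F}^{\,c}$, where $0<c\le1$.*

### 4.2. Proof of main theorems.

#### 4.2.1. A proof of Theorem 3.1.

*Proof.* Fix $x\in K$, and write $h=\hat x-x$. Let $r$ be the radius of $AK$. If $r<\sigma$, the constrained solution has $\|Ah\|_2^2\le4r^2\le28\,\mathcal E^*$ by Lemma 4.1.

Now let $r\ge\sigma$. Take $J$ and $V$ from Lemma 4.1 for $AK$, and let $P$ be the orthogonal projection onto $V$. Since $(R/L)D_i\in K$, we have

$$\|(I-P)AD_i\|_2\le L\sigma J/R\qquad(1\le i\le p).$$

Hence $\xi=\|D^*A^*(I-P)w\|_\infty$ is the largest modulus of $p$ centered Gaussian variables with standard deviation at most $s=L\sigma^2J/R$. Because $h=DD^*h$,

$$\langle w,Ah\rangle\le\|Pw\|_2\|Ah\|_2+\xi\|D^*h\|_1 .\tag{5}$$

The constrained solution satisfies $\|Ah\|_2^2\le2\langle w,Ah\rangle$ and $\|D^*h\|_1\le2R$. So (5) gives $\|Ah\|_2^2\le4\|Pw\|_2^2+8R\xi$, and

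$$\mathbb E\|Ah\|_2^2\le4\sigma^2J+8L\sigma^2J\sqrt{2\log2p}.$$

This proves (3).

For (1) and (2), choose $\lambda=s\sqrt{2\log 8p}$. For real $z,t$ we have $\lambda|z|+\frac\rho2(z-t)^2\ge\lambda|t|-\lambda^2/(2\rho)$. Comparing the minimizer with $(x,D^*x)$ therefore yields

$$\tfrac12\|Ah\|_2^2+\lambda\|D^*\hat x\|_1\le\langle w,Ah\rangle+\lambda R+\frac{\lambda^2p}{2\rho}.$$

With probability at least $1/2$ we have both $\xi\le\lambda$ and $\|Pw\|_2^2\le4\sigma^2J$. On this event, (5) and $\rho\ge\lambda p/R$ give

$$\|Ah\|_2^2\le16\sigma^2J+10\lambda R .$$

We pass to the expectation as in [3]. The penalty on $x$ is convex, so $b\mapsto A\hat x$ is $1$-Lipschitz. By the Gaussian Poincaré inequality, $\|Ah\|_2$ has variance at most $\sigma^2$. Thus $\mathbb E\|Ah\|_2^2\le C(\sigma^2J+\lambda R)$, which proves (3) again. □

#### 4.2.2. A proof of Theorem 3.2.

*Proof.* Suppose that the first assertion fails. Then, for all large $n$, every denoising instance with $p\le3n$, $L\le8n^{1/4}$ and $\mathcal E^*\le2\sigma^2$ satisfies

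$$\mathcal E(\hat x)<n^{1/4-\delta}\sigma^2.\tag{6}$$

We use $\hat x$ to find planted cliques for $\varepsilon=\delta/2$. For each vertex $v$, run the following procedure.

1. Construct $D,R,\sigma,a$ as above.
2. Apply Lemma 4.4 with $\mu=a/\sigma\le1/\ell$ to the edge indicators between $v$ and $\mathcal I$. Multiply the result by $\sigma$ and call it $y_1\in\mathbb R^N$. Append $2n$ independent $\mathcal N(0,\sigma^2)$ variables to get $y\in\mathbb R^p$.
3. Run the estimator on $b=Dy$. Let $\hat u$ consist of the first $N$ entries of $D^*\hat x$, and put $\hat S=\{j\in\mathcal I:\hat u_j>a/2\}$.
4. Take the $\kappa$ vertices with the most neighbors in $\hat S$. Output them if they form a clique.

The total running time is polynomial. It suffices to show that the run for $v$ succeeds whp, conditionally on $v$ being in the planted clique. Indeed, the probability that some run succeeds is at least the expected fraction of clique vertices whose runs succeed.

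Condition on the clique and on $B,B',H$, and assume the conclusions of Lemma 4.3.

*The instance satisfies (6).* We have $p\le3n$ and $L\le10\sqrt N\le8n^{1/4}$. Every $x\in K$ equals $D\Omega z$ with $\|\Omega z\|_1\le R$. Since $\|D\|_2=1$, such an $x$ lies within $\sigma$ of $\mathbb R\,Du$. Projecting $b$ onto this subspace has risk at most $2\sigma^2$. So $\mathcal E^*\le2\sigma^2$.

*The data have the right law.* Let $x_0=D\Omega z_0\in K$. The edges from $v$ to $\mathcal I\setminus S$ were not used in $D$, so they are still independent and uniform. By Lemma 4.4, $y$ is within total variation distance $o(1)$ of $\mathcal N(au,\sigma^2I)$. By Lemma 4.3(3), this law is within $2\ell^{-3}$ of $\mathcal N(\Omega z_0,\sigma^2I)$. As $DD^*=I$, the vector $b$ is within $o(1)$ of $\mathcal N(x_0,\sigma^2I)$.

*The estimate reveals $S$.* By (4),

$$\frac{a^2|S|}{\sigma^2}\ge\frac{c\,\kappa^3}{N\ell^8}\ge c\,N^{1/2-3\delta/2}\ell^{-8},
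\qquad\text{whereas}\qquad n^{1/4-\delta}\le2N^{1/2-2\delta}.$$

So (6) and Markov's inequality show that, whp,

$$\|\hat u-a\mathbf 1_S\|_2^2\le2\|\hat x-x_0\|_2^2+2\|\Omega z_0-au\|_2^2\le\frac{a^2|S|}{40}.\tag{7}$$

Every index in $\hat S\triangle S$ contributes at least $a^2/4$ to the left side. Hence $|\hat S\triangle S|\le|S|/10$.

*The clique is found.* By Hoeffding's inequality and a union bound, whp over the graph, every vertex outside the clique has at most $0.6|S|$ neighbors in $S$. Such a vertex has at most $0.7|S|$ neighbors in $\hat S$. Every clique vertex has at least $0.9|S|-1$ neighbors in $\hat S$. So step 4 outputs the planted clique, contradicting Hypothesis PC.

For the last assertion we may assume $\delta'<1$, and we apply the first assertion with $\delta=\delta'/8$. □

#### 4.2.3. Proofs of Theorem 3.3 and Theorem 3.4.

*Proof of Theorem 3.3.* We keep the construction and put $\gamma=1+1/N$. If $D^*x=\Omega z$, then $\|x\|_2^2=\|Mz\|_2^2+\gamma\|z\|_2^2$. Let $G$ be an independent $m'\times n$ matrix with independent $\mathcal N(0,1/m')$ entries, where $m'=\lceil CN\log p\rceil$. Define

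$$Ax=\big(Mz,\ \sqrt\gamma\,Gz\big).$$

The vectors $z$ that correspond to $x=Df$ with $f$ $2N$-sparse lie in at most $p^{2N}$ subspaces of dimension at most $2N$. By the standard covering argument [6, 9], whp

$$\big|\|Gz\|_2^2-\|z\|_2^2\big|\le0.1\|z\|_2^2$$

on these subspaces and at $z_0$. Since $2N=\sqrt n$, this gives $\delta_{\sqrt n}\le0.1$.

Let $b_1$ be the first block of the data, and put $t=\langle b_1,\mathbf 1_S\rangle/|S|$. For $x\in K$, the estimator $\tilde x=t\,Du$ satisfies

$$\mathbb E\|\tilde x-x\|_2^2\le\mathbb E\|tu-\Omega z\|_2^2=\sigma^2+\operatorname{dist}(\Omega z,\mathbb Ru)^2\le2\sigma^2 .$$

Also $\|Ax_0-(a\mathbf 1_S,0)\|_2\le1.1\|\Omega z_0-au\|_2=o(\sigma)$. So $y_1$, followed by $m'$ independent $\mathcal N(0,\sigma^2)$ variables, is within total variation distance $o(1)$ of $\mathcal N(Ax_0,\sigma^2I)$.

If the theorem failed, we could use this vector as $b$ in step 3. Then (7) would hold whp, and we would find the clique as before. □

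*Proof of Theorem 3.4.* (a) The case $r<\sigma$ is handled as in Theorem 3.1. Otherwise take $J$ and $V$ from Lemma 4.1, and let $P$ project onto $V$. The least squares error $h$ satisfies $\|(I-P)h\|_2\le2\sigma J$. Hence

$$\|h\|_2^2\le2\langle w,h\rangle\le2\|Pw\|_2\|h\|_2+4\sigma J\|w\|_2 .$$

It follows that $\mathbb E\|h\|_2^2\le\sigma^2J(4+8\sqrt N)\le C\sqrt N\,\mathcal E^*(\mathcal K)$.

(b) We may assume $\delta<1/2$. Use the construction with $\varepsilon=\delta/4$. By Lemma 4.3(2), $\mathcal K$ lies within $\sigma$ of $\mathbb R\mathbf 1_S$, so $\mathcal E^*(\mathcal K)\le2\sigma^2$.

The vector $y_1$ is within total variation distance $o(1)$ of $\mathcal N(Mz_0,\sigma^2I)$, and $Mz_0\in\mathcal K$. Let $\hat u$ be the output of the supposed estimator on $y_1$. The risk of that estimator is at most $2C'N^{1/2-\delta}\sigma^2$, while $a^2|S|\ge cN^{1/2-3\delta/4}\ell^{-8}\sigma^2$. Thus $\|\hat u-a\mathbf 1_S\|_2^2\le a^2|S|/40$ whp, and we again find the clique. □

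#### 4.2.4. A proof of Theorem 3.5.

*Proof.* Let $\tilde x$ minimize $\|b-x'\|_{\mathcal F}$ over $x'\in K$. For $x\in K$, the vector $f=(\tilde x-x)/4$ satisfies the assumptions of Lemma 4.5, and $\|f\|_{\mathcal F}\le\|w\|_{\mathcal F}$. Since $|\mathcal F|\le n^{2+\log_2n}$, we have $\mathbb E\|w\|_{\mathcal F}\le C\sigma\log n$. Lemma 4.5 and Jensen's inequality give $\mathcal E^*\le C(\sigma\log n)^c$. This proves the first assertion.

Now let $x=n^{-1/4}\mathbf 1_U$ be a comb. Put $k=\sqrt n$ and $\tau=(2k)^{-1/2}$. Since $Wx=n^{-1/4}\mathbf 1_{U^\perp}$, we have $D^*x=\tau\mathbf 1_\Lambda$ for a set $\Lambda$ of size $2k$. In particular $x\in K$. Whp,

$$\langle w,x\rangle\le1/3,\qquad \|w\|_2>\sqrt k+3.\tag{8}$$

Suppose that (8) holds and that $\|\hat x-x\|_2\le1/6$ for some $\lambda,\rho$. Write $t=D^*\hat x$. The optimality conditions give $b-\hat x=D\psi$, where

$$\psi_i=\operatorname{sign}(t_i)\min(\lambda,\rho|t_i|).$$

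When $\rho=\infty$ and $t_i=0$, this is to be read as $|\psi_i|\le\lambda$. With $\mu=\min(\lambda,\rho\tau/2)$ we have

$$|\psi_i|\le\mu\Big(1+\frac{2|t_i|}\tau\Big),\qquad \psi_i\ge\mu\Big(1-\frac{3|t_i-\tau|}\tau\Big).$$

The second inequality is checked separately for $t_i\ge\tau/2$, for $0<t_i<\tau/2$, and for $t_i\le0$. Summing it over $\Lambda$ gives

$$\frac12\ge\langle b-\hat x,x\rangle=\tau\sum_{i\in\Lambda}\psi_i\ge\mu\sqrt{2k}\,\big(1-3\|\hat x-x\|_2\big)\ge\frac\mu{2\tau}.$$

So $\mu\le\tau$. The first inequality then yields

$$\|w\|_2\le\|\psi\|_2+\tfrac16\le\tau\sqrt{2n}+2\|\hat x\|_2+\tfrac16\le\sqrt k+3 ,$$

which contradicts (8). □

### 4.3. Proof of lemmas.

#### 4.3.1. A proof of Lemma 4.1.

*Proof.* Write $\mathcal E^*=\mathcal E^*(\mathcal K)$. Suppose that $\mathcal K$ contains a $q$-dimensional cube with center $0$ and half-side $\alpha\le\sigma$. Put the uniform prior on its vertices. Any estimator gets the sign of each coordinate wrong with probability at least $\mathbb P(\mathcal N(0,1)>1)>1/7$. Therefore

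$$\mathcal E^*\ge q\alpha^2/7.\tag{9}$$

The case $q=1$ gives the first claim.

Let $r\ge\sigma$. Put $J=\lceil84\,\mathcal E^*/\sigma^2\rceil$ and $\tau=\sigma^2J^2$. Then $\sigma^2J\le84\,\mathcal E^*+\sigma^2\le91\,\mathcal E^*$. Choose $\theta_1,\dots,\theta_J\in\mathcal K$ to maximize

$$\det(\tau I+\Sigma),\qquad \Sigma=\sum_{l=1}^J\theta_l\theta_l^* .$$

Let $q\le J$ be the number of eigenvalues of $\Sigma$ above $\tau/3$. The set $\mathcal K$ contains every $\sum_lc_l\theta_l$ with $\sum_l c_l^2\le1/J$. So it contains a $q$-dimensional ball of radius $\sigma\sqrt{J/3}$, and hence a cube of half-side $\sigma/\sqrt3$. By (9), $q\le21\,\mathcal E^*/\sigma^2\le J/4$. Since $\Sigma$ has rank at most $J$,

$$\sum_l\theta_l^*(\tau I+\Sigma)^{-1}\theta_l=\operatorname{tr}\big(\Sigma(\tau I+\Sigma)^{-1}\big)\le q+\frac J4\le\frac J2 .$$

So some term of the sum is at most $1/2$. Removing the corresponding $\theta_l$ leaves a matrix $\Sigma'$ with $\det(\tau I+\Sigma')\ge\frac12\det(\tau I+\Sigma)$.

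Inserting any $\theta\in\mathcal K$ in its place multiplies the determinant by $1+\theta^*(\tau I+\Sigma')^{-1}\theta$. By maximality this factor is at most $2$. Let $V$ be the range of $\Sigma'$. Then $\dim V<J$ and

$$\operatorname{dist}(\theta,V)^2/\tau\le\theta^*(\tau I+\Sigma')^{-1}\theta\le1. \qquad\square$$

#### 4.3.2. A proof of Lemma 4.3.

*Proof.* The sizes of $S,T,T'$ are hypergeometric, with means asymptotic to $\kappa/5$, $2\kappa/5$ and $2\kappa/5$. So whp they all lie in $[\kappa/6,\kappa]$. Condition on such sets. The entries of $B$ on $S\times T$ and of $B'$ on $S\times T'$ equal $1$. All other entries are independent uniform signs.

(1) The matrix $B$ differs from a matrix of independent signs by a matrix of spectral norm at most $2\kappa=o(\sqrt N)$. By Lemma 4.2(a), whp $BB^*\succeq(N/9)I$. The diagonal entries of $B'B'^*$ equal $2N$, so the Schur product theorem gives

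$$MM^*=\frac1N\,(BB^*)\circ(B'B'^*)\succeq\frac{2N}9I .$$

Put $\gamma=1+1/N$ and $\Gamma=\Omega^*\Omega=\gamma I+M^*M$. The matrix $F=\Gamma^{-1}M^*=M^*(\gamma I+MM^*)^{-1}$ then satisfies $\|F\|_2\le3/\sqrt N$.

The matrix $D^*D=\Omega\Gamma^{-1}\Omega^*$ is an orthogonal projection. Each of its columns has the form $\Omega z$ with $\|\Omega z\|_2\le1$. Since $\sqrt n=2N$,

$$\|\Omega z\|_1\le\sqrt N\|Mz\|_2+\|z\|_1+2\sqrt N\|z\|_2\le3\sqrt N+\|z\|_1 .$$

According to the block that contains the column index, $z$ is one of

$$Fe,\qquad \gamma^{-1}(e-FMe),\qquad N^{-1/2}\Gamma^{-1}H^*e,$$

where $e$ is a coordinate vector. The columns of $M$ are unit vectors. So these three vectors have $\ell_1$-norm at most $6\sqrt N$, $1+6\sqrt N$ and $2\sqrt N$. Hence $L\le10\sqrt N$.

(2) The rows of $\sqrt NM$ outside $S$ are independent copies of a list of $n$ distinct monomials. By Lemma 4.2(c), whp, for all $z$,

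$$\|(Mz)_{\mathcal I\setminus S}\|_2\le C\big(\|z\|_2+\ell^2N^{-1/2}\|z\|_1\big).\tag{10}$$

For $j\in S$ we have instead

$$\sqrt N(Mz)_j=\sum_{i\in T,\,i'\in T'}z_{ii'}+\sum_{i\notin T}\Big(\sum_{i'\in T'}z_{ii'}\Big)B_{ji}+\sum_{i'\notin T'}\Big(\sum_{i\in T}z_{ii'}\Big)B'_{ji'}+\sum_{i\notin T,\,i'\notin T'}z_{ii'}B_{ji}B'_{ji'} .$$

The first term does not depend on $j$. The remaining terms involve between $N^2$ and $n$ distinct monomials in independent signs. Their coefficient vector $\tilde z$ consists of sums of entries of $z$ over disjoint groups of size at most $\kappa$. Thus $\|\tilde z\|_1\le\|z\|_1$ and $\|\tilde z\|_2\le\sqrt\kappa\|z\|_2$. We apply Lemma 4.2(c) to these $|S|$ rows. Whp, for all $z$,

$$\operatorname{dist}\big((Mz)_S,\mathbb R\mathbf 1_S\big)\le CN^{-1/2}\big(\kappa\|z\|_2+\ell^2\|z\|_1\big).\tag{11}$$

Now let $\|\Omega z\|_1\le R$. Then $\|z\|_1\le R$, and Lemma 4.2(b) gives

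$$R\ge N^{-1/2}\big(\|z\|_1+\|Hz\|_1\big)\ge c\sqrt N\|z\|_2 .$$

The last two blocks of $\Omega z$ have norm at most $2\|z\|_2$. Together with (10), (11) and $\kappa\le\sqrt N$, this shows that for large $N$

$$\operatorname{dist}(\Omega z,\mathbb Ru)\le C\ell^2R/\sqrt N=2C\ell^3\kappa\le\sigma .$$

(3) Put $z_0=\beta\mathbf 1_{T\times T'}$, where $\beta=\kappa^2/(36|T||T'|)\le1$. Then $\|z_0\|_1=\kappa^2/36$ and $\|z_0\|_2\le\kappa$.

For $j\in S$ we have $(Mz_0)_j=a$. For $j\notin S$ we have $\mathbb E(Mz_0)_j^2=\|z_0\|_2^2/N$. By Markov's inequality, whp $\|Mz_0-a\mathbf 1_S\|_2\le\ell\kappa$. Therefore, for large $N$,

$$\|\Omega z_0-au\|_2\le(\ell+2)\kappa\le2\ell^{-3}\sigma,$$

$$\|\Omega z_0\|_1\le a\kappa+\ell\kappa\sqrt N+\kappa^2+2\kappa\sqrt N\le(\ell+4)\kappa\sqrt N\le R .\qquad\square$$

#### 4.3.3. A proof of Lemma 4.4.

*Proof.* Let $\varphi_\mu$ be the density of $\mathcal N(\mu,1)$. We treat the bits independently. On input $1$, draw from $\varphi_\mu$. On input $0$, draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$.

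The function $2\varphi_0-\varphi_\mu$ has integral $1$. It is negative only for $t>(\log2)/\mu+\mu/2$, so its negative part has mass at most $e^{-c/\mu^2}$. Hence a uniform bit is mapped to within total variation distance $e^{-c/\mu^2}$ of $\varphi_0$.

To sample the second density, draw $t$ from $\varphi_0$ and accept it with probability $(1-\varphi_\mu(t)/(2\varphi_0(t)))_+$. Each trial succeeds with probability at least $1/2$, and we stop after $N$ trials. The total error is at most $N(e^{-c\log^2N}+2^{-N})=o(1)$. □

#### 4.3.4. A proof of Lemma 4.5.

*Proof.* We use the following standard consequence of the Balog–Szemerédi–Gowers theorem [23] and the polynomial Freiman–Ruzsa theorem [11]. Let $0<\zeta\le1/2$, and suppose that a nonempty set $X\subset\mathbb F_2^{2d}$ contains at least $\zeta|X|^3$ ordered quadruples with sum zero. Then some affine subspace $U$ satisfies

$$|U|\le|X|,\qquad |X\cap U|\ge\zeta^C|X| .\tag{12}$$

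Let $k=\sqrt n$ and $\alpha=\|f\|_2>0$. We have $\|f\|_\infty\le\|Wf\|_1/k\le k^{-1/2}$, and so $\alpha\le1$. By Hölder's inequality,

$$\sum_{g_1+g_2+g_3+g_4=0}f_{g_1}f_{g_2}f_{g_3}f_{g_4}=n\|Wf\|_4^4\ge\frac{n\|Wf\|_2^6}{\|Wf\|_1^2}\ge k\alpha^6 .$$

Put $\eta=\alpha^6/8$ and $X=\{g:|f_g|\ge\eta k^{-1/2}\}$. Then $|X|\le k/\eta$. Quadruples with an entry outside $X$ contribute at most $4\eta k^{-1/2}\|f\|_1^3\le k\alpha^6/2$ to the sum. Every other quadruple contributes at most $k^{-2}$.

So $X$ contains at least $4\eta k^3\ge4\eta^4|X|^3$ quadruples with sum zero. Their number is also at most $|X|^3$, which gives $|X|\ge\eta k$. By (12) with $\zeta=4\eta^4$,

$$\sum_{g\in U}f_g^2\ge\frac{\eta^2}k\,|X\cap U|\ge\eta^3(4\eta^4)^C .$$

On the other hand, $f$ is a combination of characters whose coefficients have $\ell_1$-norm $\|Wf\|_1/k\le k^{-1/2}$. Hence

$$\sum_{g\in U}f_g^2\le k^{-1/2}\max_\chi|\langle f,\chi\mathbf 1_U\rangle|\le\sqrt{|U|/k}\;\|f\|_{\mathcal F}\le\eta^{-1/2}\|f\|_{\mathcal F}.$$

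The two estimates give $\|f\|_{\mathcal F}\ge(\alpha^6/8)^{4C+4}$, which is the claim. □
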